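# Solving the Assignment Problem With Imprecise Weights: A Size–Precision Tradeoff for Dual Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A dual neural network with $2n$ neurons solves the assignment problem of order $n$ when its weights are exact. This brief bounds the size needed when they are not. We consider all dual networks with symmetric coupling and nonnegative nondecreasing activation functions, in which each cost biases its own output unit. The weights and hidden units are arbitrary. Suppose that the equilibrium energy shows whether a zero-cost assignment exists under every relative weight error of at most $\delta\le 1/2$. Then the network has $2^{\Omega(\delta n)}$ neurons and units. For $\delta\le1/256$, a globally convergent network of size $2^{O(\log n+\delta n\log(1/\delta))}$ meets this requirement. Hence the best worst-case tolerance at polynomial size lies between $\Omega(1/n)$, which $2n$ neurons attain, and $O(\log n/n)$. If all neurons enforce inequalities, independent log-normal gain errors of constant magnitude force a polynomial-size network to have $\Omega(n^2/\log^2n)$ neurons.**

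***Index Terms*— Analog circuits, assignment problem, communication complexity, dual neural network, weight mismatch.**

## I. Introduction

The assignment problem asks for the cheapest one-to-one pairing of $n$ entities with $n$ slots. It is solvable in polynomial time and has long been a test case for optimization by analog circuits.

Many recurrent networks have been designed for it (e.g., [1]–[4]). The primal–dual network of Wang and Xia [3] has $n^2+2n$ neurons. Hu and Wang [4] reduced this to $2n$ with their *improved dual neural network* (IDNN) [5], and concluded that efficiency need not be bought with structural complexity. Dual networks remain candidates for analog hardware [6]. But the guarantees in [3]–[5] assume exact weights, and [4] itself names limited precision as the weakness of analog circuits.

Precision has been studied as a computational resource [7], [8], and particular networks have been analyzed under imperfections (e.g., [9]). Such analyses leave open whether a better architecture would remove the difficulty. A designer may add hidden units, redundant constraints, and other nonlinearities. Digital circuits of polynomial size tolerate a fixed percentage of error in every gate. Can an analog assignment network do the same?

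We show that for dual networks, defined in Section II, it cannot. A network whose energy decides the zero-cost question under every relative weight error $\delta$ has size $2^{\Omega(\delta n)}$, and this exponent is tight up to a factor $O(\log(1/\delta))$ for small $\delta$. The lower bound also holds for networks that are exact at high gain and whose rounded outputs must remain correct. When all neurons enforce inequalities, we also obtain a bound for independent random errors. So a tradeoff with structural complexity does exist, and the resource traded is precision.

The proof turns a tolerant network into a short random walk conducted by two parties, one holding its unit outputs and the other its multipliers. The walk solves a communication problem that Raz and Wigderson [10] showed to require $\Omega(n)$ bits.

## II. Problem Formulation

Let $n\ge4$. An *assignment* $M$ is an $n\times n$ permutation matrix, which we identify with its set of nonzero entries $e=(i,j)$. For a cost matrix $\mathbf c\ge0$, the optimal cost is

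$$f^*=\min_M\sum_{e\in M}c_e .\tag{1}$$

A *Hall block* is a set of entries $B=R\times S$ with $|R|+|S|=n+1$. Every assignment meets every Hall block, because only $|R|-1$ columns lie outside $S$.

A *dual network* has $m$ neurons with states $p_k$ and a set of memoryless units with outputs $z_u$. Its *size* $N$ is the total number of neurons and units. There is one *output unit* for each entry $e$, and we write $x_e$ for its value. The other units are hidden and have $c_u=0$. Given a real matrix $\mathbf W$ and a bias vector $\mathbf b$, the equations are

$$\begin{aligned}
z_u&=g_u\big((\mathbf W^T\mathbf p)_u-c_u\big)\\
\tau\frac{dp_k}{dt}&=\begin{cases}b_k-(\mathbf{Wz})_k,&k\text{ two-sided}\\ -p_k+\big(p_k+b_k-(\mathbf{Wz})_k\big)^+,&k\text{ one-sided.}\end{cases}
\end{aligned}\tag{2}$$

Each $g_u:\mathbb R\to[0,\infty)$ is continuous and nondecreasing, and $g_u\le1$ for output units. A vector $\mathbf z\ge0$ is *feasible* if $(\mathbf{Wz})_k=b_k$ for the two-sided neurons and $(\mathbf{Wz})_k\ge b_k$ for the one-sided ones.

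Let $G_u(y)=\int_0^yg_u$ and $\varphi_u(z)=\sup_y\{zy-G_u(y)\}$. The function $\varphi_u$ is convex, lower semicontinuous, and nonnegative. It is infinite for $z<0$, and for output units also for $z>1$. The *energy* is

$$E(\mathbf z)=\mathbf c^T\mathbf z+\Phi(\mathbf z),\qquad \Phi(\mathbf z)=\sum_u\varphi_u(z_u).\tag{3}$$

After rescaling states and time, the network of [4] is (2) with $2n$ two-sided neurons and activations $g(y/q)$, where $g(s)=\min\{1,\max\{0,s\}\}$ and $q>0$ is small. Then $\varphi_u(z)=qz^2/2$ on $[0,1]$, and $E$ is the quadratic objective of [4].

*Lemma 1:* At an equilibrium of (2), $\mathbf z$ is feasible and minimizes $E$ among feasible vectors.

*Proof:* At equilibrium $\mathbf z$ is feasible, and each one-sided neuron has $p_k\ge0$ and $p_k((\mathbf{Wz})_k-b_k)=0$. Let $\mathbf y=\mathbf W^T\mathbf p-\mathbf c$. Since $z_u=g_u(y_u)$, we have $\varphi_u(z_u')\ge\varphi_u(z_u)+y_u(z'_u-z_u)$ for all $z'_u$. Summing gives $E(\mathbf z')-E(\mathbf z)\ge\mathbf p^T\mathbf W(\mathbf z'-\mathbf z)\ge0$ for feasible $\mathbf z'$. ∎

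A *$\delta$-mismatch* multiplies each entry of $\mathbf W$ and $\mathbf b$ by its own factor in $[1-\delta,1+\delta]$. The perturbed matrix replaces both occurrences of $\mathbf W$ in (2). The costs and activations stay exact, and zero weights stay zero.

*Definition 1:* A dual network *tolerates* $\delta$ if, for every $\delta$-mismatch and every zero–one cost matrix, it has an equilibrium whose energy is at most $1/3$ when $f^*=0$ and at least $2/3$ when $f^*\ge1$.

Only one bit is requested here, and relative errors in the costs would not change that bit. Any limit on $\delta$ is therefore a limit of the network and not of the data.

Write $(\mathbf{Wz})_k-b_k=a_k^+(\mathbf z)-a_k^-(\mathbf z)$, where $a_k^+$ collects the terms with positive coefficients and $-a_k^-$ those with negative coefficients. Call $\mathbf z\ge0$ *$\delta$-feasible* if

$$a_k^-(\mathbf z)\le(1+\delta)a_k^+(\mathbf z)$$

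for every neuron, and also $a_k^+(\mathbf z)\le(1+\delta)a_k^-(\mathbf z)$ for every two-sided neuron. As in the perturbation theorem of Oettli and Prager [11], *every $\delta$-feasible vector is feasible for some $\delta$-mismatch*. Indeed, at each violated neuron one multiplies the coefficients of the smaller sum by a common factor in $[1,1+\delta]$. Our lower bounds use only mismatches of this kind, with one gain error per neuron.

## III. A Family of Tolerant Networks

### A. Architecture

Fix a level $L\in\{1,\dots,n\}$ and a design tolerance $\delta$, and put $\alpha=(1-\delta)/(1+\delta)$. The *level-$L$ network* has a unit $z_{IJ}$ for every set $I$ of rows and set $J$ of columns with $1\le|I|=|J|\le L$. This unit indicates that $I$ is assigned onto $J$. The units with $|I|=1$ are the outputs, and all units have activation $g(y/q)$. There is a one-sided neuron for each of the inequalities

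$$\begin{aligned}
\alpha&\le\sum_Jz_{IJ}&&\text{for each }I\\
\alpha\sum_Iz_{IJ}&\le1&&\text{for each }J\\
\alpha\sum_{J\ni j}z_{IJ}&\le\sum_{i\in I}x_{ij}&&\text{for each column }j\text{ and each }I\text{ with }|I|\ge2.
\end{aligned}\tag{4}$$

This is a lifting in the spirit of Sherali and Adams [12]. With $D=\sum_{\ell=1}^L\binom n\ell$, there are at most $D^2$ units and $(n+2)D\le2D^2$ neurons. Hence $N\le3(\mathrm en/L)^{2L}$. At level one there are $2n$ neurons and $n^2$ units, connected in the same pattern as in [4].

### B. Comparison With Existing Results

Extension complexity [13] gives size bounds for linear programs, and also for monotone and input-convex feedforward networks [14]. It gives no superpolynomial bound here, because the assignment polytope has only $n^2$ facets. For the same reason, bipartite matching has small monotone linear programming circuits [15]. These models have exact coefficients.

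The closest work is the linear lower bound of [10] on the monotone circuit depth of matching, obtained through the games of Karchmer and Wigderson [16]. Links between linear programs and protocols appear in [13], [17], and [18]. The step added here is that tolerance $\delta$ yields a protocol with $O(1/\delta)$ rounds, although the network is recurrent and its signals may have any dynamic range. We know of no earlier precision bound that covers all networks of the form (2). Table I summarizes the bounds proved below.

**TABLE I. Tolerance in the sense of Definition 1**

| Network | Size | Tolerance |
|---|---|---|
| IDNN of [4] | $n^2+2n$ | $0$ |
| Level 1 | $n^2+2n$ | at least $1/(64n)$ |
| Level $L$ | at most $3(\mathrm en/L)^{2L}$ | at least $\min\{L/(64n),1/256\}$ |
| Any dual network | $N$ | $O(\log N/n)$ |

## IV. Tolerance and Convergence Results

### A. Preliminaries

Two parties, Alice and Bob, have unlimited computing power and shared random bits. Only the bits they exchange are counted. In a *search protocol*, Alice holds an assignment $M$ and Bob holds a Hall block $B$. They either give up or output an entry of $M\cap B$.

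The next lemma is essentially due to Raz and Wigderson [10]. We include their reduction because we need the restriction $|M\cap B|\le2$.

*Lemma 2:* Fix $\theta>0$. A search protocol that outputs an entry with probability at least $\theta$ whenever $|M\cap B|\le2$ must exchange $\Omega(n)$ bits in the worst case.

*Proof:* Let $t=\lfloor(n-1)/2\rfloor$. Suppose that Alice holds $\xi\in\{0,1\}^t$, Bob holds $\eta\in\{0,1\}^t$, and at most one index has $\xi_s=\eta_s=1$. Deciding whether there is such an index, with error at most $1/3$, requires $\Omega(t)$ bits [19], [20].

Give each index $s$ two rows and two columns. Alice matches them in order if $\xi_s=0$ and crosswise if $\xi_s=1$. If $\eta_s=0$, Bob puts both rows in $R$. If $\eta_s=1$, he puts the first row in $R$ and the second column in $S$. This contributes one entry to $M\cap B$ if $\xi_s=\eta_s=1$, and none otherwise.

Add a dummy row in $R$, matched to a dummy column in $S$. If $n$ is even, also add a row in $R$ matched to a column outside $S$. Then $|R|+|S|=n+1$ and $|M\cap B|\le2$.

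The parties relabel rows and columns by shared uniform permutations, run the search protocol, and accept if it outputs an entry other than the dummy. They never accept disjoint inputs. Otherwise $M\cap B$ has two entries. Exchanging the rows and the columns of these two entries preserves $M$ and $B$, so both are equally likely to be output. The parties thus accept with probability at least $\theta/2$. A constant number of repetitions completes the reduction. ∎

The following lemma is the main tool.

*Lemma 3:* Let $\epsilon>0$, and let $\mathbf P,\mathbf Q$ be nonnegative matrices known to both parties, with a distinguished column $0$. Alice holds $\boldsymbol\lambda\ge0$ with $\lambda_0=1$ and $\mathbf P\boldsymbol\lambda\le\mathbf Q\boldsymbol\lambda$. Bob holds $\mathbf h\ge0$ such that

$$\min\{\mathbf h^T\boldsymbol\lambda':\ \boldsymbol\lambda'\ge0,\ \lambda'_0=1,\ \mathbf P\boldsymbol\lambda'\le(1+\epsilon)\mathbf Q\boldsymbol\lambda'\}\ge\tfrac12 .\tag{5}$$

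Then there is a protocol that sends one row index and one column index per round, stops at a column with probability one, and satisfies, for every column $v$,

$$\sum_{t\ge0}(1+\epsilon)^t\Pr[\text{stop at }v\text{ after }t\text{ rounds}]\le2h_v\lambda_v .\tag{6}$$

*Proof:* The program in (5) is feasible, since Alice's vector satisfies it. By linear programming duality, Bob can find $\boldsymbol\omega\ge0$ with

$$\nu_v:=h_v+(\mathbf P^T\boldsymbol\omega)_v\ \ge\ (1+\epsilon)(\mathbf Q^T\boldsymbol\omega)_v+\tfrac12\mathbb 1_{v=0}.\tag{7}$$

The walk starts at column $0$. At column $v$, Bob stops with probability $h_v/\nu_v$, or announces row $r$ with probability $\omega_rP_{rv}/\nu_v$. Alice answers row $r$ by announcing column $v'$ with probability $Q_{rv'}\lambda_{v'}/(\mathbf Q\boldsymbol\lambda)_r$. Each move uses only the mover's own data.

Put $\mu_v=\lambda_v\nu_v$. All moves are well defined, because $\mu_v>0$ at every visited column. This holds at column $0$ by (7). If it holds at $v$ and Bob announces $r$, then $(\mathbf Q\boldsymbol\lambda)_r\ge P_{rv}\lambda_v>0$. The next column has $\lambda_{v'}>0$ and $\nu_{v'}\ge\omega_rQ_{rv'}>0$.

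Let $\boldsymbol\Pi$ be the substochastic transition matrix of one round on the columns with $\mu_v>0$. Summing over the rows with $(\mathbf Q\boldsymbol\lambda)_r>0$ gives

$$(\boldsymbol\mu^T\boldsymbol\Pi)_{v'}\le\sum_r\omega_r(\mathbf P\boldsymbol\lambda)_r\frac{Q_{rv'}\lambda_{v'}}{(\mathbf Q\boldsymbol\lambda)_r}\le\lambda_{v'}(\mathbf Q^T\boldsymbol\omega)_{v'} .$$

With (7), this yields $\boldsymbol\mu^T\ge\frac12\mathbf e_0^T+(1+\epsilon)\boldsymbol\mu^T\boldsymbol\Pi$, where $\mathbf e_0$ is the unit vector of column $0$. Iterating,

$$\sum_{t\ge0}(1+\epsilon)^t\,\mathbf e_0^T\boldsymbol\Pi^t\le2\boldsymbol\mu^T .$$

The right side is finite, so $\mathbf e_0^T\boldsymbol\Pi^t\to0$ and the walk stops almost surely. Multiplying coordinate $v$ by $h_v/\nu_v$ gives (6). ∎

*Lemma 4:* Consider a dual network of size $N$, and let $0<\delta\le1/2$ and $K\ge1$. Let $\mathcal M$ be a set of assignments, each with a feasible vector $\mathbf z^M$. Let $\mathcal B$ be a set of Hall blocks, each with a cost matrix $\mathbf c^B$ having entries in $[0,K]$. Suppose that for all $M\in\mathcal M$ and $B\in\mathcal B$:

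1) $(\mathbf c^B)^T\mathbf z+\Phi(\mathbf z)\ge2/3$ for every $\delta$-feasible $\mathbf z$;
2) $\Phi(\mathbf z^M)+\sum_{e\notin M\cap B}c^B_ez^M_e\le1/3$.

Then some search protocol uses $O(\delta^{-1}\log(2K)\log N)$ bits and outputs an entry with probability at least $1/12$ whenever $M\in\mathcal M$, $B\in\mathcal B$, and $|M\cap B|\le2$.

*Proof:* We may assume that both sets are nonempty. The parties give up on inputs outside them.

We first replace the activations by a linear system. For each unit $u$, consider the smallest interval containing all $z^M_u$, $M\in\mathcal M$. On it, $\varphi_u$ is continuous and convex, with values in $[0,1/3]$ by 2). Since $\varphi_u$ is monotone on each side of its minimum, the interval can be cut into at most $8N$ pieces on each of which $\varphi_u$ varies by at most $1/(12N)$.

Introduce a variable $\lambda_{us}\ge0$ for each endpoint $s$ of a piece, and one more variable $\lambda_0$. In the inequalities $a_k^-\le a_k^+$, and their reverses for two-sided neurons, replace $z_u$ by $\sum_ss\lambda_{us}$ and multiply the constant terms by $\lambda_0$. Add

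$$\sum_s\lambda_{us}\le\lambda_0,\qquad\lambda_0\le\sum_s\lambda_{us}\qquad\text{for every }u .$$

Every $s$ is nonnegative, so this is a system $\mathbf P\boldsymbol\lambda\le\mathbf Q\boldsymbol\lambda$ with nonnegative matrices. It has at most $2N$ rows and $O(N^2)$ columns, and it does not depend on the parties' inputs.

Alice sets $\lambda_0=1$ and writes each $z^M_u$ as a convex combination of the endpoints of its piece. Her vector satisfies the system. Bob sets $h_0=0$ and $h_{us}=c^B_us+\varphi_u(s)$. Then

$$\sum_sh_{us}\lambda_{us}\le c^B_uz^M_u+\varphi_u(z^M_u)+\frac1{12N}.\tag{8}$$

Next we verify (5) with $\epsilon=\delta/4$. Take $\boldsymbol\lambda'$ as in (5), and put

$$\sigma_u=\sum_s\lambda'_{us}\in\big[(1+\epsilon)^{-1},1+\epsilon\big],\qquad z_u=\frac1{\sigma_u}\sum_ss\lambda'_{us}.$$

Each $a_k^\pm(\mathbf z)$ is within a factor $1+\epsilon$ of the corresponding form evaluated at $\boldsymbol\lambda'$. Since $(1+\epsilon)^3\le1+\delta$, the vector $\mathbf z$ is $\delta$-feasible. By 1) and convexity,

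$$\tfrac23\le(\mathbf c^B)^T\mathbf z+\Phi(\mathbf z)\le(1+\epsilon)\,\mathbf h^T\boldsymbol\lambda' .$$

As $\epsilon\le1/8$, (5) follows.

The parties run the walk of Lemma 3. If it stops at a column belonging to an output unit, they exchange two bits to check whether that entry lies in $M\cap B$. By (8) and 2), the units outside $M\cap B$ contribute at most $5/12$ to $\mathbf h^T\boldsymbol\lambda$. By (6), the walk stops at one of them with probability at most $5/6$.

Outputs are at most one and $|M\cap B|\le2$, so $\mathbf h^T\boldsymbol\lambda\le5/12+2K\le3K$. By (6), the walk lasts more than $T$ rounds with probability at most $6K(1+\epsilon)^{-T}$. This is at most $1/12$ for some $T=O(\delta^{-1}\log(2K))$, after which the parties give up. They succeed with probability at least $1-5/6-1/12=1/12$, and each round costs $O(\log N)$ bits. ∎

### B. Main Results

All constants implied by $O$ and $\Omega$ in the following theorems and corollaries are absolute.

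*Theorem 1:* If a dual network of size $N$ tolerates $\delta\in(0,1/2]$, then $\log N=\Omega(\delta n)$.

*Proof:* Apply Lemma 4 to all assignments and all Hall blocks, with $K=1$. Let $\mathbf z^M$ be an equilibrium vector of the unperturbed network for the cost that is zero on $M$ and one elsewhere. Let $\mathbf c^B$ be the indicator of $B$. Definition 1 gives $\Phi(\mathbf z^M)+\sum_{e\notin M}z^M_e\le1/3$, which implies condition 2).

For the cost $\mathbf c^B$ we have $f^*\ge1$. Any $\delta$-feasible vector is feasible for some mismatched network, whose equilibrium energy is at least $2/3$. Lemma 1, applied to that network, gives condition 1).

We obtain a search protocol with $O(\delta^{-1}\log N)$ bits. Lemma 2 finishes the proof. ∎

The dynamics enter only through Lemma 1. Theorem 1 therefore also covers discrete-time and primal–dual circuits whose steady states minimize (3) under the mismatched constraints.

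The next result replaces the energy by the outputs, in the setting of unique solutions and small $q$ used in [4]. Call a cost matrix *clear* if its entries lie in $\{0,1/(4n),2,4\}$ and one assignment remains its unique solution when each cost is changed by at most 25%.

*Corollary 1:* Fix $\mathbf W$, $\mathbf b$, and $g_u$, and consider the dual networks with activations $g_u(y/q)$. Let $0<\delta\le1/2$. Suppose that there is $q_0>0$ such that, for all $q\le q_0$ and all clear costs:

1) without mismatch, some equilibrium outputs the solution exactly;
2) under every $\delta$-mismatch, some equilibrium has $x_e\ge1/2$ on every entry of the solution.

Then $\log N=\Omega(\delta n)$.

*Proof:* The term $\Phi$ now equals $q\Phi_1$, with $\Phi_1$ independent of $q$. The cost that is zero on $M$ and two elsewhere is clear. At $q_0$ it gives a feasible $\mathbf z^M$ with output $M$ and finite $\Phi_1(\mathbf z^M)$. Choose $q\le q_0$ with $q\Phi_1(\mathbf z^M)\le1/12$ for all $M$.

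For a Hall block $B=R\times S$, pick $e_0\in B$. Extend it to an assignment $M_B$ by matching the other rows of $R$ to the columns outside $S$, and then matching the remaining rows. Let $\mathbf c^B$ equal $2$ at $e_0$, $4$ on the rest of $B$, $0$ on the rest of $M_B$, and $1/(4n)$ elsewhere. Any other assignment contains an entry of cost $4$, or contains $e_0$ and a further entry of positive cost. Thus $\mathbf c^B$ is clear, with solution $M_B$.

Under any $\delta$-mismatch, some equilibrium has $x_{e_0}\ge1/2$ and hence energy at least one. This gives condition 1) of Lemma 4 as before. Condition 2) holds because $1/12+n/(4n)=1/3$. Apply Lemma 4 with $K=4$, and then Lemma 2. ∎

We now turn to independent random errors.

*Theorem 2:* Consider a dual network of size $N$ with $m$ neurons, all one-sided, and let $0<\delta\le1$. Multiply the coefficients of $a_k^+$ by $\exp(\delta\gamma_k)$, where the $\gamma_k$ are independent standard normal variables. Suppose that for each zero–one cost matrix, with probability at least $2/3$, the resulting network has an equilibrium whose energy is as required in Definition 1. Then

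$$m=\Omega\big((\delta n/\log N)^2\big).$$

*Proof:* Denote the perturbed network by $\mathcal N(\boldsymbol\gamma)$, and put $s=1/(4\sqrt m)$. The parties draw $\boldsymbol\gamma$ from their shared randomness and use the costs in the proof of Theorem 1. Let $\mathcal M$ consist of the assignments on whose costs $\mathcal N(\boldsymbol\gamma)$ is correct. Let $\mathcal B$ consist of the blocks on whose costs $\mathcal N(\boldsymbol\gamma+s\mathbf 1)$ is correct.

All neurons are one-sided and $1+\delta s\le\exp(\delta s)$. Hence every $\delta s$-feasible vector of $\mathcal N(\boldsymbol\gamma)$ is feasible for $\mathcal N(\boldsymbol\gamma+s\mathbf 1)$. By Lemma 1, Lemma 4 applies to $\mathcal N(\boldsymbol\gamma)$ with $\delta s$ in place of $\delta$.

The laws of $\boldsymbol\gamma$ and $\boldsymbol\gamma+s\mathbf 1$ have total variation distance at most $s\sqrt{m/(2\pi)}<1/10$. So any fixed pair $(M,B)$ lies in $\mathcal M\times\mathcal B$ with probability at least $1-1/3-1/3-1/10=7/30$. When $|M\cap B|\le2$, the protocol succeeds with probability at least $7/360$. It uses $O(\sqrt m\,\delta^{-1}\log N)$ bits, and Lemma 2 gives the claim. ∎

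It remains to show that Theorem 1 is nearly tight.

*Theorem 3:* Let $0<\varepsilon\le1/2$ and

$$0<\delta\le\frac{\varepsilon}{16}\min\Big\{\frac Ln,\ \varepsilon\Big\}.$$

For every $\delta$-mismatch and every cost matrix $\mathbf c\ge0$, the level-$L$ network converges to an equilibrium from every initial state $\mathbf p(0)\ge0$. At that equilibrium,

$$(1-\varepsilon)f^*\le\sum_ec_ex_e\le E(\mathbf z)\le f^*+\frac{qN}2 .\tag{9}$$

If every assignment except one costs at least $f^*+\Delta$, where $\Delta>0$, then on the entries of the optimal assignment

$$x_e\ge1-\varepsilon-\frac{\varepsilon f^*+qN/2}{\Delta}.\tag{10}$$

*Proof:* Each inequality in (4) has the form $\alpha A(\mathbf z)\le A'(\mathbf z)$, where $A$ and $A'$ have nonnegative coefficients. For an assignment $M$, set $z_{IJ}=1$ if $M$ maps $I$ onto $J$, and $z_{IJ}=0$ otherwise. Then $A=A'$ in every inequality. Since $(1+\delta)\alpha=1-\delta$, this vector is feasible under every $\delta$-mismatch.

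Minimizing $E$ under the mismatched constraints is thus a feasible convex quadratic program on a box. Its Lagrange multipliers exist and form an equilibrium. The network is the continuous gradient projection method for the convex function $\sum_uG_u((\mathbf W^T\mathbf p)_u-c_u)-\mathbf b^T\mathbf p$ on $\mathbf p\ge0$. For a convex function with a Lipschitz gradient and a constrained minimizer, this method converges to a minimizer from every starting point in the constraint set [21]; see also [5]. Taking $M$ optimal, Lemma 1 gives the upper bound in (9).

Conversely, every vector that is feasible under mismatch satisfies $\alpha^2A\le A'$. Take a row set $R$ and a column set $S$ with $d=|R|+|S|-n\ge1$. Put $r=|R|$ and $X=\sum_{e\in R\times S}x_e$. Fix $1\le\ell\le\min\{L,r\}$, and sum $z_{IJ}$ over all $I\subseteq R$ and all $J$ of size $\ell$.

Each $J$ either lies among the $r-d$ columns outside $S$ or contains some $j\in S$. The three lines of (4), of which the last holds trivially for $|I|=1$, give

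$$\alpha^2\binom r\ell\le\alpha^{-2}\binom{r-d}\ell+\alpha^{-2}\binom{r-1}{\ell-1}X .$$

We have $\alpha^4\ge1-8\delta$ and

$$\binom{r-d}\ell\Big/\binom r\ell\le\Big(1-\frac dr\Big)^\ell\le1-\frac{\ell d}r+\frac{\ell(\ell-1)d^2}{2r^2}.$$

Therefore

$$X\ge d-\frac{(\ell-1)d^2}{2r}-\frac{8\delta r}\ell .$$

Choose $\ell=\min\{L,\lceil\varepsilon r/d\rceil\}$. The first error term is at most $\varepsilon d/2$. The second is at most $8\delta\max\{n/L,d/\varepsilon\}\le\varepsilon d/2$. Hence $X\ge(1-\varepsilon)d$.

By the max-flow min-cut theorem, a nonnegative matrix with mass at least $|R|+|S|-n$ on every $R\times S$ dominates a doubly stochastic matrix entrywise [22]. With the Birkhoff–von Neumann theorem, we obtain $\mathbf x\ge(1-\varepsilon)\sum_M\theta_MM$ for some probability vector $\boldsymbol\theta$. This proves the lower bound in (9).

Finally, let $\theta_*$ be the weight of the unique optimal assignment. Then

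$$(1-\varepsilon)\big(f^*+(1-\theta_*)\Delta\big)\le f^*+qN/2,$$

and $x_e\ge(1-\varepsilon)\theta_*$ on its entries. These two inequalities give (10). ∎

The column sums of $\mathbf x$ are at most $\alpha^{-2}<4/3$. So whenever the bound in (10) is at least $2/3$, the largest output in each column identifies the optimal assignment.

*Corollary 2:* For $0<\delta\le1/256$, the least size $N^*$ of a dual network that tolerates $\delta$ satisfies

$$\Omega(\log n+\delta n)\le\log N^*\le O\big(\log n+\delta n\log(1/\delta)\big).$$

In particular, $N^*=2^{\Theta(n)}$ for each fixed $\delta$ in this range, with constants depending on $\delta$.

*Proof:* The lower bound follows from Theorem 1 and $N\ge n^2$. For the upper bound, take $\varepsilon=1/4$, $L=\lceil64\delta n\rceil$, and $q\le2/(3N)$ in Theorem 3. The energy is then at most $1/3$ when $f^*=0$ and at least $3/4$ when $f^*\ge1$. The size is at most $3(\mathrm en/L)^{2L}$. ∎

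## V. Examples

*Example 1:* In the network of [4], raise one row bias from $1$ to $1+\delta$. The row and column equations now prescribe different values for $\sum_ex_e$, so no equilibrium exists. Thus that network tolerates no $\delta>0$ in the sense of Definition 1. The level-one network uses one-sided neurons and the margin $\alpha$, and it tolerates $1/(64n)$. By Theorem 1, no dual network of polynomial size improves on this by more than a factor $O(\log n)$.

*Example 2:* The IDNN was first applied to the $k$-winners-take-all problem [5], which we state as selecting the $k$ cheapest of $n=2^H$ items with nonnegative costs. The single constraint $\sum_ix_i=k$ is fragile, since $k-1$ items satisfy it when the weights are too large by a fraction $1/(k-1)$. Here, in contrast to assignment, a polynomial number of extra neurons helps greatly.

We use a dynamic programming formulation of the type in [23]. Place the items at the leaves of a complete binary tree. For each internal node $t$, introduce a unit $z_{t,a_1,a_2}$ indicating that $a_1$ and $a_2$ items are chosen below its two children. There are $O(n^2)$ units, all with activation $g(y/q)$.

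Let $s(t,a)=\sum_{a_1+a_2=a}z_{t,a_1,a_2}$, and let $s(i,1)=x_i$ at a leaf. Let $d(t,a)$ be the sum of the parent's units that allot $a$ items to $t$. At the root, let $d$ be one for $a=k$ and zero otherwise. For each $a\ge1$, a one-sided neuron enforces $\alpha d(t,a)\le s(t,a)$.

Every selection gives a zero–one vector with $d=s$. As in Theorem 3, the mismatched network converges, its energy is at most the optimum $f^*$ plus $qN/2$, and its limit satisfies $\alpha^2d\le s$.

Let $f(t,a)$ be the least cost of $a$ items below $t$, and let $F_h$ be the sum of $s(t,a)f(t,a)$ over all $a\ge1$ and all nodes $t$ of depth $h$. For the children $t_1,t_2$ of $t$ we have $f(t,a_1+a_2)\le f(t_1,a_1)+f(t_2,a_2)$. Hence $F_{h+1}\ge\alpha^2F_h$. Also $F_0\ge\alpha^2f^*$, so

$$\sum_ic_ix_i=F_H\ge\alpha^{2(H+1)}f^*\ge\big(1-4\delta(H+1)\big)f^* .$$

A network of size $O(n^2)$ thus keeps the selection cost within a constant factor under mismatch of order $1/\log n$. For the assignment problem, that tolerance requires size $2^{\Omega(n/\log n)}$.

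## VI. Conclusion

We have determined, up to a factor $O(\log(1/\delta))$ in the exponent, the size at which dual networks for the assignment problem tolerate a small worst-case relative weight error $\delta$. At polynomial size, the $2n$-neuron layout is already optimal up to a logarithmic factor. A fixed tolerance requires exponential size.

The logarithmic gap remains open. The lower bounds need nonnegative unit outputs and a separable convex energy, so they do not cover bistable or digital circuits. The exponential bound concerns worst-case errors. For independent errors we have only the polynomial bound of Theorem 2, which assumes one-sided neurons and is not known to be tight.
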